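# The Limits of the θ-Symmetric SRG Calculus Beyond Cactus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The θ-symmetric scaled relative graph (SRG) certifies stability of a cactus network by passing planar regions through sums, products and inverses. This paper shows how far that method can be carried on other networks. We consider $N$ multivariable blocks with disk-bounded SRGs and scalar interconnection gains. We allow every finite derivation that combines subsystems with at most $w$ ports, using exact composition rules and algebraic rewriting valid for all block sizes. Width $w=1$ already contains the θ-symmetric SRG rules for every choice of angles. On every such network, the certified robustness margin is at most $O(w^2\log N)$ times that of the classical Perron small-gain test, applied after centering the disks. For fixed $w$ this order is attained. As a result, for fixed $w$ the worst ratio of true to certified margin is $\sqrt N$ up to one logarithm. On almost every signed complete network, a bounded ratio requires width of order at least $\sqrt N/\log N$. Polynomial losses also occur on explicit networks of degree two and on skew-symmetric interconnections of passive blocks.

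## I. Introduction

Block diagram reduction replaces series, parallel and feedback connections by equivalent blocks until one loop remains. The scaled relative graph (SRG) [1], [2] makes this procedure available for uncertain multivariable blocks. Each block is described by a planar region, and the regions are added, multiplied and inverted as the diagram is reduced.

Yang, Chen and Qiu [3] developed such a calculus for the θ-symmetric SRG, in which every block has its own axis of symmetry. They obtained a layer-by-layer stability test for cactus networks, whose loops pairwise share at most one vertex. They also suggested that the principle carries over to broader topologies [3, Remark 10].

The evidence for single loops is encouraging. For two blocks, separation of rotated SRGs is equivalent to separation of Davis–Wielandt shells [4]. Several single-loop conditions are necessary as well as sufficient [3], [5]. Related composition rules exist for segmental and sectorial phases [6], [7].

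It is easy to find a network on which one particular reduction is conservative. Such an example says little about the method, because two formulas for the same closed loop can give incomparable bounds [7]. One may also duplicate blocks, insert loop transformations, optimize the angles, intersect the results, or keep several ports open at once. A limit on the method must cover all these choices, in derivations of any length. We know of no earlier bound of this kind.

We formalize these choices as a calculus of width $w$, where $w$ is the number of ports of an intermediate subsystem. Like the rules of [3], its rules must hold for every block size. After the uncertainty disks are centered, a network is described by a matrix $M\in\mathbb C^{N\times N}$. Let $\gamma^\star(M)$ be its true margin and $\gamma_w(M)$ the best certified margin. The Perron small-gain test [8], [9] ignores the phases of the entries of $M$ and gives the margin $1/\rho(|M|)$. Our results are the following.

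1. For every $M$ with $\rho(|M|)>0$,
$$1\le \rho(|M|)\,\gamma_w(M)\le 12(2w-1)^2\ln(37N).$$
A nested series–parallel network shows that the order $\log N$ is attained at $w=1$.
2. The loss $\gamma^\star/\gamma_w$ never exceeds $\sqrt N$. On almost every signed complete network it is at least $c\sqrt N/(w\ln N)$, with $c>0$ absolute.
3. An explicit network of in-degree and out-degree two has loss at least $c\sqrt N/(w^2\ln^{5/2}N)$.
4. An explicit skew-symmetric network is stable whenever its stable blocks obey a common phase bound below $\pi/2$. The calculus certifies only phase bounds of order $w^2\ln N/\sqrt N$.

The $\sqrt N$ loss of the Perron test itself on Hadamard-type matrices is elementary. The new point is that no derivation of bounded width recovers more than a logarithm of it. This gap also differs from Treil's gap between $\mu$ and its convex upper bound [10]. Our examples are settled by a single small-gain or passivity argument on all $N$ blocks together.

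The proof constructs matrices of large norm that no narrow derivation can distinguish from contractions. A similar strategy appears in Dixon's work on von Neumann's inequality [11]. The construction rests on a square function inequality for unitary matrices with hierarchically semiseparable structure [12]. In rank one, that inequality is a form of martingale cotype [13]. For higher rank we adapt an idea of Culiuc and Treil [14], who use a family of resolvent potentials and its rational dependence on the parameter. Our weights are modeled on sums of Hankel singular values, as used in [15].

Section II fixes the network model and Section III defines the calculus. Section IV proves the square function inequality. Section V bounds the certified margins, Section VI treats the three network families, and Section VII concludes. Two proofs are deferred to the Appendix.

We write $j=\sqrt{-1}$ and $\langle x,y\rangle=x^Hy$. The symbols $\|\cdot\|$, $\rho(\cdot)$, $|M|$ and $\circ$ denote the Euclidean or spectral norm, the spectral radius, the entrywise modulus and the entrywise product. The vectors $e_i$ form the standard basis.

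## II. Preliminaries

For $u,y\in\mathbb C^m$ and $\theta\in\mathbb R$, let
$$\angle_\theta(u,y)=\arccos\frac{\mathrm{Re}\langle u,e^{-j\theta}y\rangle}{\|u\|\|y\|},$$
with value zero if either vector vanishes. For $u\ne0$, put
$$\mathrm{srg}_\theta(u,y)=\Big\{\tfrac{\|y\|}{\|u\|}\,e^{j(\theta\pm\angle_\theta(u,y))}\Big\}.$$
The set $\mathrm{SRG}_\theta(P)$ is the union of $\mathrm{srg}_\theta(u,Pu)$ over $u\neq0$.

Suppose $\mathrm{SRG}_{\theta_r}(P_r)\subset\mathcal R_r$ for $r=1,2$. The composition rules of [3, Theorem 3] are
$$\mathrm{SRG}_\theta(P_1+P_2)\subset\mathcal R_1+\mathcal R_2,\qquad \mathrm{SRG}_{\theta_1+\theta_2}(P_1P_2)\subset\mathcal R_1\mathcal R_2. \tag{1}$$
The first requires $\theta_1=\theta_2=\theta$. It also requires one region to contain the chord from each of its points to the mirror image in its axis. The second requires one region to contain the corresponding arcs about the origin, all crossing the same half of its axis.

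Consider blocks $P_1,\dots,P_N$ of size $m\times m$ joined by a matrix $A$ of scalar gains. A frequency-wise stability proof must show that
$$I-(A\otimes I)\,\mathrm{diag}\{P_1,\dots,P_N\} \tag{2}$$
is nonsingular at each frequency. We therefore fix one frequency.

Suppose $\mathrm{SRG}_{\theta_i}(P_i)$ lies in a disk of radius $r_i\gamma$ whose center $c_i$ is on the axis. This is equivalent to $P_i=c_iI+r_i\Delta_i$ with $\|\Delta_i\|\le\gamma$. If the nominal network is nonsingular, then (2) is nonsingular exactly when
$$I-(M\otimes I)\,\mathrm{diag}\{\Delta_1,\dots,\Delta_N\} \tag{3}$$
is, where $M=(I-A\,\mathrm{diag}\{c_i\})^{-1}A\,\mathrm{diag}\{r_i\}$. The *true margin* $\gamma^\star(M)$ is the supremum of the radii $\gamma$ for which (3) is nonsingular for all $m$ and all $\|\Delta_i\|\le\gamma$. The small gain theorem gives $\gamma^\star(M)\ge1/\|M\|$.

Rank-one blocks turn (3) into an entrywise product.

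**Lemma 1.** Let $Y\in\mathbb C^{N\times N}$ and $X_i=e_ie_i^TY$. For $B\in\mathbb C^{n\times n}$ and $\ell:\{1,\dots,n\}\to\{1,\dots,N\}$,
$$\det\big(I-(B\otimes I)\,\mathrm{diag}\{X_{\ell(q)}\}\big)=\det\big(I-[B_{pq}Y_{\ell(p)\ell(q)}]\big).$$

*Proof.* Factor $\mathrm{diag}\{X_{\ell(q)}\}=\mathrm{diag}\{e_{\ell(q)}\}\,\mathrm{diag}\{e_{\ell(q)}^TY\}$ and use $\det(I-EF)=\det(I-FE)$. ∎

## III. The SRG Calculus of Width $w$

We identify a tuple $x\in(\mathbb C^m)^n$ with the matrix whose rows are $x_1^T,\dots,x_n^T$. Scalar matrices act on it from the left. Its Gram matrix is $\mathrm{Gr}(x)=xx^H$, and its norm is given by $\|x\|^2=\mathrm{tr}\,\mathrm{Gr}(x)$.

An *expression of width $w$* is built by sums, products and inverses from the symbols $\Delta_1,\dots,\Delta_N$ and constants $C\in\mathbb C^{w\times w}$. When $m\times m$ matrices are substituted, it becomes a linear map on $(\mathbb C^m)^w$, with $\Delta_i$ acting on each component. It is *defined* at that substitution if all its inverses exist.

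A *claim* is a pair $(f,\mathcal S)$, where $f$ is an expression and $\mathcal S$ is any set of positive semidefinite $2w\times2w$ matrices. It asserts that $f$ is defined and that $\mathrm{Gr}(u,fu)\in\mathcal S$ for all $u$.

**Definition 1.** A *derivation at radius $\gamma$* is a finite list of claims, each obtained by one of the rules below. Here $(f_1,\mathcal S_1)$ and $(f_2,\mathcal S_2)$ are earlier claims. The side conditions must hold for signals in $(\mathbb C^m)^w$, for every $m$.

- **Start.** Write $(C,\mathcal S)$ if $\mathcal S$ contains every $\mathrm{Gr}(u,Cu)$. Write $(\Delta_i,\mathcal S)$ if $\mathcal S$ contains every $\mathrm{Gr}(u,\Delta u)$ with $\|\Delta\|\le\gamma$.
- **Sum.** Write $(f_1+f_2,\mathcal S)$ if $\mathrm{Gr}(u,y_1)\in\mathcal S_1$ and $\mathrm{Gr}(u,y_2)\in\mathcal S_2$ imply $\mathrm{Gr}(u,y_1+y_2)\in\mathcal S$.
- **Product.** Write $(f_1f_2,\mathcal S)$ if $\mathrm{Gr}(u,v)\in\mathcal S_2$ and $\mathrm{Gr}(v,y)\in\mathcal S_1$ imply $\mathrm{Gr}(u,y)\in\mathcal S$.
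- **Inverse.** Write $(f_1^{-1},\mathcal S)$ if $\mathcal S_1$ contains no $\mathrm{Gr}(u,0)$ with $u\ne0$, and $\mathrm{Gr}(u,y)\in\mathcal S_1$ implies $\mathrm{Gr}(y,u)\in\mathcal S$.
- **Intersection.** If $f_1=f_2$, write $(f_1,\mathcal S)$ for any $\mathcal S\supset\mathcal S_1\cap\mathcal S_2$.
- **Rewriting.** Write $(g,\mathcal S_1)$ if $g$ is defined and equals $f_1$ at every substitution at which all earlier expressions are defined.

The derivation *certifies* $M$ if (3) is nonsingular at every substitution at which all its expressions are defined. In this condition and in the rewriting rule, substitutions carry no norm bound. The *certified margin* $\gamma_w(M)$ is the supremum of the radii at which $M$ has a certifying derivation of width $w$.

Thus algebra is unrestricted, while the uncertainty bound enters only through the start rule. Every rule is sound. A width-one derivation also runs at width $w$, by reading each tuple as one long vector. Hence
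$$\gamma_1(M)\le\gamma_w(M)\le\gamma^\star(M).$$

For $w=1$, the inclusion $\mathrm{SRG}_\theta(f)\subset\mathcal R$ is a claim. Its set $\mathcal S$ consists of zero and all $\mathrm{Gr}(u,y)$ with $u\ne0$ and $\mathrm{srg}_\theta(u,y)\subset\mathcal R$. Bounds on gains, numerical ranges and Davis–Wielandt shells are claims in the same way.

**Proposition 1.** The rules (1), inversion of an SRG that avoids zero, and the passage from $-1\notin\mathrm{SRG}_\theta(f)$ to the existence of $(I+f)^{-1}$ are all available at width one.

*Proof.* See the Appendix. ∎

These are the operations behind the cyclic, sunflower and cactus tests of [3]. Adding a constant, multiplying by a constant and inverting transform Gram matrices exactly. Scalar loop transformations therefore cost nothing.

**Example 1.** At width $w$, the expression $\sum_{a=1}^we_ae_a^T\Delta_{i_a}$ equals $\mathrm{diag}\{\Delta_{i_1},\dots,\Delta_{i_w}\}$. The product rule shows that its $a$th term has output only in component $a$, with $\|y_a\|\le\gamma\|u_a\|$. The sum rule then gives the gain bound $\gamma$. In particular, $\gamma_N(M)\ge1/\|M\|$.

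**Remark 1.** Definition 1 excludes arguments that exploit a small block size, such as commutativity of scalar transfer functions. It also excludes the use of individual entries of a non-scalar nominal block.

## IV. A Square Function Inequality for Tree Unitaries

A derivation joins subsystems two at a time through a few ports. The following definition describes the lossless interconnections that arise this way.

**Definition 2.** A *$k$-tree unitary* is a unitary matrix $U$ indexed by a finite set $\Omega$, together with labels $\ell:\Omega\to\{0,1,\dots,N\}$ and a finite rooted binary tree. Each node carries a subset of $\Omega$, and the following hold.

1. The root is an internal node and carries $\Omega$. Each leaf carries at most one index.
2. The children $S',S''$ of an internal node $S$ are disjoint subsets of $S$. All indices in $S\setminus(S'\cup S'')$ have label $0$.
3. For every node $S$, the submatrix $U_{\Omega\setminus S,\,S}$ has rank at most $k$.

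Here $k\ge1$. Labels may repeat, and there is no bound on the size or depth of the tree.

Let $\mathbb C^S$ be the space of vectors supported in $S$. Put $K_S=\{0\}$ at a leaf, and $K_S=\{x\in\mathbb C^S:Ux\in\mathbb C^S\}$ at an internal node. The space $V_S=\mathbb C^S\ominus K_S$ has dimension at most $k$. At an internal node, put $W_S=K_S\ominus(K_{S'}\oplus K_{S''})$. Then
$$V_S\oplus W_S=V_{S'}\oplus V_{S''}\oplus\mathbb C^{S\setminus(S'\cup S'')},\qquad \mathbb C^\Omega=\bigoplus_SW_S. \tag{4}$$
Sums over $S$ always run over internal nodes. Let $Q_S$ be the orthogonal projection onto $W_S$, and let $L_i$ be the coordinate projection onto the indices with label $i$.

**Theorem 1.** For every $k$-tree unitary and every unit vector $\xi\in\mathbb C^\Omega$,
$$\sum_S\Big(\sum_{i=1}^N\|Q_SL_i\xi\|\Big)^2<\kappa_k:=12k^2\ln(37N).$$

Orthogonality and the Cauchy–Schwarz inequality alone give the bound $N$. The improvement uses the following fact about rational functions.

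**Lemma 2.** Let $\psi(s)=p(s)/\prod_{a=1}^n(s+\lambda_a)$, where $\lambda_a\ge0$ and $\deg p<n$. Suppose $\psi\ge0$ on $(0,\infty)$, and put $c=\lim_{s\to\infty}s\psi(s)$. If $\sigma>0$ and $\sigma\ge\sum_a\sqrt{\lambda_a}$, then
$$\frac{c}{\sigma^2}\le\frac{2e^2}{\pi}\int_0^\infty\frac{\sigma\,\psi(t^2)}{\sigma^2+t^2}\,dt .$$

*Proof.* We may assume $c>0$. Write $p(s)=c\prod_{b=1}^{n-1}(s+\zeta_b^2)$ with $\mathrm{Re}\,\zeta_b\ge0$. Let $\nu$ be the probability measure on $(0,\infty)$ with density $2\sigma/(\pi(\sigma^2+t^2))$. The Poisson formula for the right half-plane gives
$$\int\ln|t^2+\zeta^2|\,d\nu(t)=2\ln|\sigma+\zeta|\qquad(\mathrm{Re}\,\zeta\ge0).$$
Since $|\sigma+\zeta_b|\ge\sigma$, it follows that
$$\int\ln\psi(t^2)\,d\nu\ge\ln\frac c{\sigma^2}-2\sum_a\ln\Big(1+\frac{\sqrt{\lambda_a}}\sigma\Big)\ge\ln\frac c{\sigma^2}-2.$$
Jensen's inequality completes the proof. ∎

*Proof of Theorem 1.* Fix a label $i\ge1$. Let $D_S$ be the compression of $L_i$ to $V_S$, and let $z_S$ be the projection of $L_i\xi$ onto $V_S$. For $s>0$, define
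$$\varphi_S(s)=\langle z_S,(D_S+sI)^{-1}z_S\rangle=\max_{y\in V_S}\big\{2\mathrm{Re}\langle y,L_i\xi\rangle-\|L_iy\|^2-s\|y\|^2\big\}.$$
At an internal node, put $\psi_S=\varphi_{S'}+\varphi_{S''}-\varphi_S$.

By (4), each $y\in V_S$ splits as $y'+y''+y_0$, where $y'\in V_{S'}$, $y''\in V_{S''}$ and $L_iy_0=0$. The three parts have disjoint supports. So the objective at $y$ is at most the sum of its values at $y'$ and $y''$, which gives $\psi_S\ge0$. Equation (4) also gives
$$\lim_{s\to\infty}s\psi_S(s)=\|z_{S'}\|^2+\|z_{S''}\|^2-\|z_S\|^2=\|Q_SL_i\xi\|^2 .$$
The sum of the $\psi_S$ telescopes to the leaves, so
$$\sum_S\psi_S(s)\le\frac{\|L_i\xi\|^2}{1+s}. \tag{5}$$

The function $\psi_S$ has the form required in Lemma 2. Its $\lambda_a$ are the eigenvalues of $D_S$, $D_{S'}$ and $D_{S''}$, and there are at most $3k$ of them. Let $\tau_{S,i}$ be their sum, and set
$$\sigma_{S,i}^2=3k\,\tau_{S,i}+1/N.$$
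The Cauchy–Schwarz inequality gives $\sigma_{S,i}\ge\sum_a\sqrt{\lambda_a}$. Also, $\sigma_{S,i}/(\sigma_{S,i}^2+t^2)\le\min\{\sqrt N,1/(2t)\}$. Lemma 2 and (5) therefore yield
$$\begin{aligned}\sum_S\frac{\|Q_SL_i\xi\|^2}{\sigma_{S,i}^2}&\le\frac{2e^2}\pi\,\|L_i\xi\|^2\int_0^\infty\frac{\min\{\sqrt N,1/(2t)\}}{1+t^2}\,dt\\&\le\frac{e^2}{2\pi}\big(2+\ln(1+4N)\big)\|L_i\xi\|^2 .\end{aligned} \tag{6}$$
For the last step, split the integral at $t=1/(2\sqrt N)$.

Since $\sum_iL_i\le I$, we have $\sum_i\tau_{S,i}\le3k$. Hence $\sum_i\sigma_{S,i}^2\le10k^2$, and
$$\Big(\sum_i\|Q_SL_i\xi\|\Big)^2\le10k^2\sum_i\frac{\|Q_SL_i\xi\|^2}{\sigma_{S,i}^2}.$$
Sum over $S$ and apply (6). The result follows because $5e^2/\pi<12$ and $e^2(1+4N)\le37N$. ∎

For $Y\in\mathbb C^{N\times N}$, let $U\star Y$ be the matrix $[U_{pq}Y_{\ell(p)\ell(q)}]$ on the indices with nonzero label. Call $Y$ *$k$-small* if $\|U\star Y\|<1$ for every $k$-tree unitary $U$.

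The matrix $U^H$ is a $k$-tree unitary for the same tree and labels, with spaces $UK_S$ and $UW_S$. Let $\widetilde Q_S$ be the projection onto $UW_S$. Since $U=\sum_S\widetilde Q_SUQ_S$,
$$\langle\eta,(U\star Y)\xi\rangle=\sum_S\sum_{i,h=1}^NY_{ih}\,\langle\widetilde Q_SL_i\eta,\;UQ_SL_h\xi\rangle. \tag{7}$$
Apply the Cauchy–Schwarz inequality to (7), and then Theorem 1 to both $U$ and $U^H$. This proves the following.

**Corollary 1.** If $|Y_{ih}|\le1/\kappa_k$ for all $i,h$, then $Y$ is $k$-small.

## V. Certified Margins of General Networks

**Theorem 2.** Let $w\ge1$.

(i) Every $M\in\mathbb C^{N\times N}$ with $\rho(|M|)>0$ satisfies
$$\frac1{\rho(|M|)}\le\gamma_w(M)\le\frac{12(2w-1)^2\ln(37N)}{\rho(|M|)},\qquad\gamma^\star(M)\le\frac{\sqrt N}{\rho(|M|)}.$$

(ii) For $N=2^d$ with $d\ge1$, there is a real symmetric $M$ with $\gamma_1(M)\ge1$ and $\rho(|M|)\ge d/2$.

The upper bound on $\gamma_w$ comes from the next result. It says that no derivation can exclude the rank-one blocks built from a small matrix, even though their norms may be far above $\gamma$.

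**Proposition 2.** Let $Y$ be $(2w-1)$-small and let $X_i=e_ie_i^TY$. Every expression in a derivation of width $w$ at radius $\gamma$ is defined at $\Delta_i=\gamma X_i$. Consequently, for every $M$,
$$\gamma_w(M)\le1/\rho(M\circ Y). \tag{8}$$

*Proof.* See the Appendix. ∎

*Proof of Theorem 2.* For (i), choose $Y_0$ with entries of modulus one such that $M\circ Y_0=|M|$. Corollary 1 and (8), applied to $Y_0/\kappa_{2w-1}$, give the upper bound on $\gamma_w$. By Lemma 1, the blocks $\Delta_i=e_ie_i^TY_0/\rho(|M|)$ make (3) singular. Their norms equal $\sqrt N/\rho(|M|)$, which bounds $\gamma^\star$.

For the lower bound, let $R=\gamma|M|$ with $\rho(R)<1$. Choose a positive vector $x$ with $Rx<x$ entrywise. The expressions $f_{ih}=M_{ih}\Delta_h$ have derivable gain bounds $R_{ih}$. Since $R_{11}<1$, the inverse rule applies to $I-f_{11}$. For $i,h\ge2$, the expressions
$$f'_{ih}=f_{ih}+f_{i1}(I-f_{11})^{-1}f_{1h}$$
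then have gain bounds $R'_{ih}=R_{ih}+R_{i1}R_{1h}/(1-R_{11})$. The first row of $Rx<x$ shows that
$$\sum_{h\ge2}R'_{ih}x_h\le(Rx)_i<x_i.$$
So the elimination can be repeated. It derives the invertibility of every pivot, and hence certifies $M$.

For (ii), arrange the indices in dyadic intervals, with level $l$ meaning length $2^l$. Let $E_l$ average over the intervals of level $l$, and put
$$M=\sum_{l=1}^d(-1)^l(E_{l-1}-E_l).$$
Suppose the smallest interval containing two distinct indices $i,h$ has level $r$. Then
$$M_{ih}=(-1)^{r+1}2^{-r}+\sum_{l=r+1}^d(-1)^l2^{-l}.$$
The sum is zero or has the sign of the first term, so $|M_{ih}|\ge2^{-r}$. For each $i$ there are $2^{r-1}$ such indices $h$. Every row sum of $|M|$ is therefore at least $d/2$, and so is $\rho(|M|)$.

Now fix $\gamma<1$. For a single index, put $Z_i=2(I+\Delta_i)^{-1}-I$. For an interval $B$ with halves $B',B''$, put
$$Z_B=\big(\tfrac12(Z_{B'}+Z_{B''})\big)^{-1}.$$
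The input-output pairs of $Z_i$ have the form $(a+\Delta_ia,\,a-\Delta_ia)$. The rules therefore give the claim
$$\mathrm{Re}\langle u,y\rangle\ge\tfrac14(1-\gamma^2)(\|u\|^2+\|y\|^2).$$
This claim is preserved by averaging and inversion. We can thus derive every $Z_B$, and also $(I+Z_B)^{-1}$ for the full interval.

It remains to check that this derivation certifies $M$. Suppose all these expressions are defined, and let $a=Mb$ with $b_i=\Delta_ia_i$. For an interval $B$ of level $l$, let $a_B,b_B$ be the averages over $B$, and put
$$u_B=a_B+(-1)^lb_B,\qquad y_B=a_B-(-1)^lb_B .$$
For $l\ge1$, the equation $a=Mb$ gives $a_{B'}-a_{B''}=(-1)^l(b_{B'}-b_{B''})$. Hence
$$u_{B'}=u_{B''}=y_B,\qquad \tfrac12(y_{B'}+y_{B''})=u_B.$$
Induction from the single indices gives $y_B=Z_Bu_B$. On the full interval $a_B=0$, so $(I+Z_B)u_B=0$ and $u_B=y_B=0$. Descending through the intervals, all $u_B$ and $y_B$ vanish. Thus $a=0$, and (3) is nonsingular. ∎

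**Remark 2.** The derivation in (ii) alternates parallel connection with inversion, as the cactus algorithm of [3] does. Up to a constant factor, such nested reductions already achieve the largest advantage over the Perron test that is possible at fixed width.

## VI. Networks Beyond the Cactus Structure

By Theorem 2, the loss $\gamma^\star/\gamma_w$ is at most $\sqrt N$. We now show that, for fixed $w$, this order is reached up to logarithms.

### A. Complete Networks

**Theorem 3.** Let $A\in\mathbb R^{N\times N}$ have zero diagonal and independent, uniformly random signs elsewhere. There are absolute constants $c,c'>0$ such that, with probability tending to one as $N\to\infty$,
$$\gamma^\star(A)\ge\frac c{\sqrt N},\qquad\frac cN\sqrt{\frac w{\ln N}}\le\gamma_w(A)\le\frac{c'w\ln N}N\quad\text{for all }1\le w\le N.$$

*Proof.* An $s\times s$ matrix with independent centered entries bounded by one has norm at most $c_0(2\sqrt s+t)$ with probability at least $1-2e^{-t^2}$, where $c_0$ is absolute [16, Theorem 4.4.5]. Taking $s=N$ and $t=\sqrt N$ bounds $\|A\|$, and hence $\gamma^\star(A)$.

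Next take $t^2=4s\ln N$, and use a union bound over the at most $N^{2s}$ submatrices of each size $s$. With probability tending to one,
$$\|A_{\mathcal I,\mathcal J}\|\le c_1\sqrt{s\ln N}\quad\text{whenever }|\mathcal I|,|\mathcal J|\le s. \tag{9}$$

For a family $x$ of vectors $x_1,\dots,x_N$, write $\|x\|_1=\sum_i\|x_i\|$ and $\|x\|_2^2=\sum_i\|x_i\|^2$. We claim that (9) implies
$$\Big|\sum_{i,h}A_{ih}\langle x_i,y_h\rangle\Big|\le3c_1\sqrt{\ln N}\,\big(\|x\|_1\|y\|_2+\|x\|_2\|y\|_1\big). \tag{10}$$
Sort the $x_i$ by decreasing norm, and let $\mathcal I_a$ hold the indices in positions $2^a$ to $2^{a+1}-1$. Define $\mathcal J_b$ likewise from $y$. For fixed $a$, the blocks $\mathcal I_a\times\mathcal J_b$ with $b\le a$ together contribute at most
$$c_1\sqrt{2^{a+1}\ln N}\,\|x_{\mathcal I_a}\|_2\|y\|_2 .$$
Monotonicity of the sorted norms gives $\sum_a2^{a/2}\|x_{\mathcal I_a}\|_2\le2\|x\|_1$. The blocks with $a<b$ are treated symmetrically. This proves (10).

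Apply (10) at each node in (7), with unit vectors $\xi,\eta$. The squares of the $\|\cdot\|_1$ factors sum to less than $\kappa_k$ by Theorem 1. The squares of the $\|\cdot\|_2$ factors sum to at most one by (4). Hence
$$\|U\star A\|\le6c_1\sqrt{\kappa_k\ln N}.$$
So $Y=A/(7c_1\sqrt{\kappa_k\ln N})$ is $k$-small. Since $\rho(A\circ A)=N-1$, inequality (8) with $k=2w-1$ gives the upper bound on $\gamma_w$.

For the lower bound, stack the blocks in $\lceil N/w\rceil$ groups as in Example 1, padding the last group with zeros. Run the elimination from Theorem 2(i) on the groups. By (9), it succeeds whenever $\gamma\lceil N/w\rceil c_1\sqrt{w\ln N}<1$. ∎

**Corollary 2.** There is an absolute constant $c>0$ such that, for all large $N$ and all $1\le w\le N$,
$$\frac{c\sqrt N}{w\ln N}\le\sup_{M:\,\rho(|M|)>0}\frac{\gamma^\star(M)}{\gamma_w(M)}\le\sqrt N .$$
In particular, a uniformly bounded loss requires $w=\Omega(\sqrt N/\ln N)$.

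### B. Networks of Degree Two

Sparsity does not remove the loss. Let $d\ge2$, $n=2^d$ and $N=dn$. Arrange the vertices in $d$ cyclically ordered layers, each indexed by $\{0,1\}^d$. Put
$$F=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$
Let $B$ be the orthogonal matrix that maps layer $l$ to layer $l+1$ by applying $F$ to bit $l$. Then $A=\sqrt2B$ is the signed adjacency matrix of a wrapped butterfly. Every vertex has in-degree and out-degree two.

**Theorem 4.** In this network, let $P_i=((1-1/d)I+\Delta_i)/\sqrt2$. The corresponding matrix $M$ satisfies
$$\gamma^\star(M)\ge\frac1d,\qquad\gamma_w(M)\le\frac{4\kappa_{2w-1}}{\sqrt n}.$$
The loss is therefore $\Omega\big(\sqrt N/(w^2\ln^{5/2}N)\big)$.

*Proof.* Put $a=1-1/d$. Then $M=\sum_{r\ge1}a^{r-1}B^r$, so $\|M\|\le d$.

The power $B^r$ maps a layer to itself only when $d$ divides $r$. The diagonal blocks of $B^d$ equal $F^{\otimes d}$, whose square is $I$. Each diagonal block of $M$ is therefore
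$$\frac{a^{d-1}}{1-a^{2d}}\big(F^{\otimes d}+a^dI\big).$$
Its off-diagonal entries have modulus at least $1/(e\sqrt n)$. Hence $\rho(|M|)\ge(n-1)/(e\sqrt n)\ge\sqrt n/4$, and Theorem 2 applies. ∎

### C. Networks of Passive Blocks

The last family involves phase information alone. Define
$$A_1=[0],\qquad A_{2n}=\begin{bmatrix}A_n&A_n+I\\A_n-I&-A_n\end{bmatrix}.$$
By induction, $A_N$ is skew-symmetric, has off-diagonal entries $\pm1$, and satisfies $A_N^2=-(N-1)I$.

Say that $P$ has *phase bound $\delta$* if $\angle_0(x,Px)\le\delta$ for all $x$. In the terminology of [3], its $0$-segmental phase lies in $[-\delta,\delta]$. A derivation from phase bounds is defined as in Definition 1. It uses the symbols $P_i$, has this bound in its start rule, and certifies (2).

**Theorem 5.** Let $N=2^d\ge2$, $A=A_N$ and $0<\delta<\pi/2$. The network is stable for all stable real rational blocks with phase bound $\delta$ at every $\omega\in[0,\infty]$. A derivation of width $w$ from these phase bounds can certify it only if
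$$\tan\frac\delta2\le\frac{12(2w-1)^2\ln(37N)}{\sqrt{N-1}}.$$

*Proof.* The first statement is the classical passivity argument [17]. Fix a frequency and $\tau\in(0,1]$, and suppose $u=\tau Ay$ with $y_i=P_iu_i$. Skew symmetry gives
$$0=\sum_i\mathrm{Re}\langle u_i,y_i\rangle\ge\cos\delta\sum_i\|u_i\|\|y_i\|.$$
Thus $y=0$ and $u=0$. Stability follows from the generalized Nyquist criterion.

For the second statement, put $\gamma=\tan(\delta/2)$ and $M=A/\sqrt{N-1}$. Substitute
$$P_i=\frac{2(I-\Delta_i)^{-1}-I}{\sqrt{N-1}},\qquad\|\Delta_i\|\le\gamma .$$
Up to positive scaling of the output, the input-output pairs are $(a-\Delta_ia,\,a+\Delta_ia)$. The cosine of their angle is at least $(1-\gamma^2)/(1+\gamma^2)=\cos\delta$. So every start claim for $P_i$ is derivable at radius $\gamma$.

Write $P$ and $\Delta$ for the block diagonal matrices, and omit the factors $\otimes I$. Since $M^2=-I$,
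$$I-AP=(I-M)(I-M\Delta)(I-\Delta)^{-1}.$$
A certificate for (2) therefore gives one for $M$ at radius $\gamma$. Finally $\rho(|M|)=\sqrt{N-1}$, and Theorem 2 applies. ∎

## VII. Conclusions

For disk uncertainty and rules valid at every block size, the SRG calculus of fixed width gains at most a factor of order $\log N$ over the Perron test. Nested series–parallel reductions attain this order. On general networks the calculus can lose a factor $\sqrt N$ up to logarithms, whatever angles, hulls or algebraic forms are chosen. Within the calculus, a bounded loss requires subsystems whose number of ports grows as a power of $N$.

Two quantitative questions remain. The exact power of $w$ is not determined: Theorem 3 places it between $1/2$ and $1$ for random complete networks. The constants have not been optimized either. For example, Theorem 5 with $w=1$ is restrictive only from $N=2^{15}$ on, so the smallest network on which the calculus is inexact is not identified.

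## Appendix: Deferred Proofs

### Proof of Proposition 1

For the sum, normalize $\|u\|=1$. Write $e^{-j\theta}y_r=a_ru+v_r$, with $a_r$ real and $\mathrm{Re}\langle u,v_r\rangle=0$. Then $\mathrm{srg}_\theta(u,y_r)=\{e^{j\theta}(a_r\pm j\|v_r\|)\}$. We have $\|v_1+v_2\|=\|v_1\|+t$ with $|t|\le\|v_2\|$. So each point of $\mathrm{srg}_\theta(u,y_1+y_2)$ is a point of the first pair plus a point on the chord of the second. The two roles can be exchanged.

For the product, first let $u,v,y$ be nonzero. The angles
$$\phi_2=\angle_{\theta_2}(u,v),\qquad\phi_1=\angle_{\theta_1}(v,y),\qquad\phi=\angle_{\theta_1+\theta_2}(u,y)$$
are the sides of a spherical triangle with vertices along $u$, $e^{-j\theta_2}v$ and $e^{-j(\theta_1+\theta_2)}y$. Hence $\phi=\phi_2+t$ with $|t|\le\phi_1$, and likewise with the indices exchanged. Gains multiply, so (1) follows for arcs crossing the positive half-axis. For the other half-axis, replace $\theta_r$ by $\theta_r+\pi$. If $u\neq0$ and $v$ or $y$ vanishes, then $y=0$ and one region contains zero. In both rules, $u=0$ forces all signals to vanish.

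Inversion follows from $\mathrm{srg}_{-\theta}(y,u)=\mathrm{srg}_\theta(u,y)^{-1}$. Finally, $-1\in\mathrm{srg}_\theta(u,-u)$. If the region for $f$ omits $-1$, the inverse rule therefore applies to $I+f$. ∎

### Proof of Proposition 2

Put $k=2w-1$ and $X_0=0$. We attach a cone of artificial Gram matrices to each linear map on $(\mathbb C^N)^w$. We then show that these cones obey every rule of Definition 1.

**Step 1: A substitute for comparing norms.** A *circuit* is a $k$-tree unitary with $k$ distinguished indices, called terminals, that lie in neither child of the root. For $a,b\in(\mathbb C^N)^k$, write $a\rightsquigarrow b$ if some circuit $U$ satisfies
$$(b,z)=U(a,Xz),\qquad (Xz)_p=X_{\ell(p)}z_p,$$
for a tuple $z$ on its non-terminal indices. For $\alpha,\beta\in\mathbb C^{k\times n}$, put $[\alpha,\beta]=\alpha^H\alpha-\beta^H\beta$. The relation has four properties.

- **(a)** $(v,0,\dots,0)\rightsquigarrow(X_iv,0,\dots,0)$. In particular, $0\rightsquigarrow0$.
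- **(b)** If $0\rightsquigarrow b$, then $b=0$.
- **(c)** Let $x\in(\mathbb C^N)^n$ satisfy $\alpha_rx\rightsquigarrow\beta_rx$ for $r=1,2$. If $[\alpha,\beta]>[\alpha_1,\beta_1]+[\alpha_2,\beta_2]$, then $\alpha x\rightsquigarrow\beta x$.
- **(d)** For such an $x$, if $[\alpha_1,\beta_1]+[\alpha_2,\beta_2]<0$, then $x=0$.

For (a), take one non-terminal index with label $i$, and let $U$ exchange it with the first terminal. The children of the root are this index and the empty set.

For (b), the part of $z$ with nonzero labels solves a homogeneous system. By Lemma 1 its determinant is $\det(I-U\star Y)$, which is nonzero because $Y$ is $k$-small. Thus $Xz=0$ and $b=0$.

For (c), form the stacked matrices $Z_{\rm in}=(\alpha;\beta_1;\beta_2)$ and $Z_{\rm out}=(\beta;\alpha_1;\alpha_2)$. The hypothesis says that $Z_{\rm out}^HZ_{\rm out}<Z_{\rm in}^HZ_{\rm in}$. Hence
$$T=Z_{\rm out}(Z_{\rm in}^HZ_{\rm in})^{-1}Z_{\rm in}^H$$
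satisfies $\|T\|<1$ and $TZ_{\rm in}=Z_{\rm out}$. Let $U_0$ be a unitary matrix of order $6k$ with upper left block $T$. Let $U_1,U_2$ be the two given circuits, with non-terminal index sets $\Omega_1,\Omega_2$. Connect them by
$$(b,a_1,a_2,z_0)=U_0(a,b_1,b_2,v_0),\qquad(b_r,z_r)=U_r(a_r,v_r),\quad r=1,2. \tag{11}$$

Since $\|T\|<1$, these equations determine $a_r,b_r$ uniquely from $(a,v_0,v_1,v_2)$. Adding the three norm identities shows that the map
$$U:(a,v_0,v_1,v_2)\mapsto(b,z_0,z_1,z_2)$$
is unitary. Give the new terminals and the indices of $v_0$ label $0$. Let the new root have children $\Omega_1,\Omega_2$, and attach below $\Omega_r$ the two subtrees of the old root of $U_r$.

To check the ranks, let $S$ be $\Omega_r$ or a node below it. The rank of the corresponding submatrix of $U_r$ is at most $k$. For $S=\Omega_r$, this holds because there are only $k$ terminals. Suppose $v$ and $U_rv$ are both supported in $S$. Then (11), with input $v$ alone, is solved by $a_1=a_2=b_1=b_2=0$. So $Uv$ is also supported in $S$. The rank at $S$ has therefore not increased, and $U$ is a circuit.

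Now take $a=\alpha x$, $a_r=\alpha_rx$, $b_r=\beta_rx$, $v_0=0$ and $v_r=Xz_r$, where $z_r$ witnesses $\alpha_rx\rightsquigarrow\beta_rx$. These signals solve (11) with $b=\beta x$. This proves (c).

For (d), apply (c) with $\alpha=0$ and any sufficiently small $\beta$. By (b), $\beta x=0$ for all such $\beta$, so $x=0$.

**Step 2: The cones.** Let $F$ be a linear map on $(\mathbb C^N)^w$. Call a pair $\alpha,\beta\in\mathbb C^{k\times2w}$ *valid for $F$* if $\alpha(u,Fu)\rightsquigarrow\beta(u,Fu)$ for every $u$. Define two sets of Hermitian matrices:
$$\begin{aligned}\mathcal K(F)&=\{\Pi:\ \Pi>[\alpha,\beta]\text{ for some valid pair}\},\\ \mathcal G(F)&=\{G:\ \mathrm{tr}(\Pi G)\ge0\text{ for all }\Pi\in\mathcal K(F)\}.\end{aligned}$$
The set $\mathcal K(F)$ is an open cone that contains every positive definite matrix. So every $G\in\mathcal G(F)$ is positive semidefinite, and can be written as $\mathrm{Gr}(u',y')$. For any such representation and any valid pair,
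$$\|\beta(u',y')\|\le\|\alpha(u',y')\|. \tag{12}$$

Let $J,J_1,J_2\in\mathbb C^{2w\times n}$. Suppose that for every $u$ there is a tuple $x$ with $Jx=(u,Fu)$ and with $J_rx$ in the graph of $F_r$ for $r=1,2$. We claim that
$$\Pi_r\in\mathcal K(F_r),\quad J^H\Pi J>J_1^H\Pi_1J_1+J_2^H\Pi_2J_2\quad\Longrightarrow\quad\Pi\in\mathcal K(F). \tag{13}$$
Choose a nonsingular $\Pi'<\Pi$ that satisfies the same inequality. There are three cases.

- If $\Pi'>0$, the conclusion is immediate.
- If $\Pi'<0$, then (d) gives $x=0$ even when $u\ne0$, which is impossible.
- Otherwise $\Pi'$ has at most $2w-1=k$ eigenvalues of each sign. Then $\Pi'=[\alpha,\beta]$ for some pair, and (c) shows that this pair is valid.

Take $F_1=F_2=F$ and $J=J_1=J_2=I$ in (13). Together with openness, this shows that $\mathcal K(F)$ is closed under addition, and hence convex.

**Step 3: Induction along the derivation.** We prove three statements for each claim $(f,\mathcal S)$.

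- **(I1)** The expression $f$ is defined at $\Delta_i=\gamma X_i$. Call its value $F$.
- **(I2)** $\mathcal G(F)\subset\mathcal S$.
- **(I3)** If $\mathrm{Gr}(0,y')\in\mathcal G(F)$, then $y'=0$.

Matrices $\alpha,\beta$ with fewer than $k$ rows are padded with zero rows.

*Start.* For a constant $C$, the pair $\alpha=0$, $\beta=[\,-C\ \ I\,]$ is valid by (a). Then (12) forces $y'=Cu'$.

For $\Delta_i$ and any row vector $c\in\mathbb C^{1\times w}$, the pair $\alpha=[\,\gamma c\ \ 0\,]$, $\beta=[\,0\ \ c\,]$ is valid by (a). So $\|cy'\|\le\gamma\|cu'\|$ for every $c$. The map $cu'\mapsto cy'$ is therefore well defined on the span of the components of $u'$. It extends to a matrix $\Delta$ with $\|\Delta\|\le\gamma$ and $y'=\Delta u'$. In both cases (I1)–(I3) follow.

*Sum and product.* Statement (I1) is clear. The hypothesis preceding (13) holds with $n=3w$ and the following choices.

| Rule | $x$ | $Jx$ | $J_1x$ | $J_2x$ |
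|---|---|---|---|---|
| Sum | $(u,y_1,y_2)$ | $(u,y_1+y_2)$ | $(u,y_1)$ | $(u,y_2)$ |
| Product | $(u,v,y)$ | $(u,y)$ | $(v,y)$ | $(u,v)$ |

Let $G\in\mathcal G(F)$. We show that there is a tuple $x'$ with
$$\mathrm{Gr}(Jx')=G,\qquad\mathrm{Gr}(J_rx')\in\mathcal G(F_r),\quad r=1,2. \tag{14}$$
For $G=0$, take $x'=0$. Otherwise $\mathrm{tr}(\Pi G)>0$ on the open cone $\mathcal K(F)$. By (13), the subspace $\{J^H\Pi J:\mathrm{tr}(\Pi G)=0\}$ is disjoint from the open convex cone
$$\{J_1^H\Pi_1J_1+J_2^H\Pi_2J_2+\Theta:\ \Pi_r\in\mathcal K(F_r),\ \Theta>0\}.$$
Separation gives a nonzero Hermitian $\widehat G$ whose trace pairing vanishes on the subspace and is nonnegative on the cone.

Nonnegativity on the cone gives $\widehat G\ge0$ and $J_r\widehat GJ_r^H\in\mathcal G(F_r)$. Vanishing on the subspace gives $J\widehat GJ^H=tG$ for a real $t$, and $t\ge0$ because $\widehat G\ge0$. Write $\widehat G=\mathrm{Gr}(x')$. If $t=0$, the input part $u'$ of $x'$ vanishes. Then (I3) for $F_2$ and $F_1$ gives $x'=0$, a contradiction. So $t>0$, and rescaling proves (14).

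By (I2) for $F_1,F_2$ and the side condition of the rule, (14) gives $G\in\mathcal S$. If $G=\mathrm{Gr}(0,y')$, then again $u'=0$ and $x'=0$. This proves (I3).

*Inverse.* The upper left $w\times w$ blocks of the members of $\mathcal K(F_1)$ form a convex cone. Suppose this cone contains no negative definite matrix. Separation then gives $G_{11}\ne0$ with
$$\mathrm{diag}\{G_{11},0\}\in\mathcal G(F_1)\subset\mathcal S_1,$$
which the side condition forbids. So there is a valid pair with $[\alpha J,\beta J]<0$, where $Ju=(u,0)$.

If $F_1u=0$, then $\alpha Ju\rightsquigarrow\beta Ju$. Property (d), with the second pair zero, gives $u=0$. Hence $F_1$ is invertible. Its inverse has the same graph with the two parts exchanged, so $\mathcal G(F_1^{-1})$ is obtained from $\mathcal G(F_1)$ by the same exchange. Statements (I2) and (I3) now follow from the side condition.

*Intersection and rewriting.* By induction, all earlier expressions are defined at $\Delta_i=\gamma X_i$. The new expression is therefore defined and has the same value as $f_1$. The cone $\mathcal G$ depends only on that value, so (I1)–(I3) carry over.

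**Step 4: Conclusion.** Statement (I1) is the first assertion of the proposition. For $|\lambda|\le1$, the matrix $\lambda Y$ is also $k$-small. If $M$ is certified at radius $\gamma$, then (3) is therefore nonsingular at $\Delta_i=\gamma\lambda X_i$. By Lemma 1, $I-\gamma\lambda(M\circ Y)$ is nonsingular for all $|\lambda|\le1$. Thus $\gamma\rho(M\circ Y)<1$, which proves (8). ∎

## References

[1] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, vol. 194, 2022.

[2] T. Chaffey, F. Forni, and R. Sepulchre, "Graphical nonlinear system analysis," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[3] X. Yang, W. Chen, and L. Qiu, "The θ-symmetric SRG with applications to stability of cactus dynamic networks," arXiv:2608.12591, 2026.

[4] D. Zhang, X. Yang, A. Ringh, and L. Qiu, "The phantom of Davis-Wielandt shell: A unified perspective for graphical stability analysis of MIMO LTI systems," arXiv:2507.19918.

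[5] D. Zhang, D. Zhao, P. Braun, and J. Chen, "Symmetry is almost all you need: Robust stability with uncertainty induced by symmetric SRG regions," arXiv:2604.12960, 2026.

[6] C. Chen, W. Chen, D. Zhao, J. Chen, and L. Qiu, "A cyclic small phase theorem," arXiv:2312.00956.

[7] A. Ponomarev, "Compositional small-gain and small-phase stability analysis," arXiv:2606.14745, 2026.

[8] M. Araki, "Input-output stability of composite feedback systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[9] M. G. Safonov, "Stability margins of diagonally perturbed multivariable feedback systems," *IEE Proc. D*, vol. 129, 1982.

[10] S. Treil, "The gap between complex structured singular value μ and its upper bound is infinite," preprint.

[11] P. G. Dixon, "Banach algebras satisfying the non-unital von Neumann inequality," *Bull. London Math. Soc.*, vol. 27, 1995.

[12] S. Chandrasekaran, M. Gu, and T. Pals, "A fast ULV decomposition solver for hierarchically semiseparable representations," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.

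[13] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, vol. 20, 1975.

[14] A. Culiuc and S. Treil, "The Carleson embedding theorem with matrix weights," *Int. Math. Res. Not.*, 2019.

[15] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Syst. Control Lett.*, vol. 9, 1987.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[17] P. J. Moylan and D. J. Hill, "Stability criteria for large-scale systems," *IEEE Trans. Autom. Control*, vol. 23, 1978.
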